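# The Energy Cost of Initial Excitation for Stable Discrete-Time LTI Systems with Noisy Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive observers based on initial excitation (IE) learn a noise-free plant from an input of finite energy. This paper determines how much energy is needed when the output is noisy. We consider single-input single-output discrete-time linear time-invariant plants of order at most $n\ge2$, with poles in $|z|\le1-\delta$ and with arbitrary gain and initial state. The measurement noise is white Gaussian with variance $\sigma^2$, and $n,\delta,\sigma$ are known. Let $L=\lceil\log_2(4+1/(n\delta))\rceil$. Up to absolute constants, the least energy that guarantees mean-square $H_2$ error $\varepsilon^2$ is $\sigma^2nL/\varepsilon^2$ for inputs chosen in advance, and $\sigma^2n(\log L)/\varepsilon^2$ for inputs that may depend on the measurements. Feedback thus reduces the dependence on the stability margin from logarithmic to doubly logarithmic, and no further. One data-dependent pulse suffices. Without a stability margin, no finite-energy experiment can guarantee any accuracy. The estimator uses nonconvex least squares, and no computational efficiency is claimed.

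## I. Introduction

Adaptive observers reconstruct the state and parameters of a plant from input–output data. Classical designs such as [1] rely on persistence of excitation, which consumes unbounded input energy. The IE condition [2] asks only for an informative finite interval. Dey, Bandyopadhyay and Bhasin [3] recently constructed an exponentially convergent IE-based observer for discrete-time linear time-invariant (LTI) systems. They motivate it by its finite control effort and its online excitation test, and they leave measurement noise for future work.

Without noise, the amount of effort is immaterial, since an informative experiment started at rest stays informative when scaled down. With noise, the amount of effort is the central question. How much energy guarantees a given accuracy for every admissible plant? How much is saved by choosing the excitation online? Can an online test decide when to stop?

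The energy needed for a given accuracy is known as the cost of complexity [4], [5]. It is usually computed from the asymptotic covariance at a given plant, which is also the benchmark for adaptive input design [6]. Finite-time gains from active inputs under full state measurement are shown in [7]. These results do not give the worst-case cost for partially observed plants, in which a weak resonance must be found before it can be estimated.

The closest worst-case results concern passive data. Lee [8] obtains $H_2$ rates that are optimal up to logarithmic factors. Ostrovskii [9] estimates a solution of an unknown order-$n$ recurrence from $T$ noisy samples. At fixed confidence, the total squared error is $O(\sigma^2n\log(eT)\log^2(en)\log(eT/n))$, against a lower bound of order $\sigma^2n\log(eT/n)$. Both estimators are tractable. For a different problem, $H_\infty$-norm estimation, Tu, Boczar and Recht [10] ask whether active inputs can remove a logarithm. For detecting sparse vectors, the distilled sensing of Haupt, Castro and Nowak [11] removes the logarithm entirely. We show that for LTI systems a double logarithm remains.

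*Contributions:* The results hold for plants of order at most $n\ge2$ with white Gaussian measurement noise and no process noise.

1. For a known stability margin $\delta$, we determine the minimax $H_2$ error for both offline and online inputs. The bounds match up to absolute constants for all $n$ and $\delta$ (Theorem 2).
2. We attain the online rate with three impulses and one band-limited pulse, on a single trajectory of length $O((n/\delta)^3)$ (Theorem 1). The lower bound covers all causal policies and all durations.
3. Without a margin, no policy that spends finite energy can guarantee any accuracy (Corollary 1).

The rates extend to multivariable plants, with constants depending on the numbers of inputs and outputs (Corollary 2).

The double logarithm has a simple origin. An unknown resonance has a frequency and a bandwidth. Feedback makes the search over frequency cheap, because false alarms at one bandwidth occupy little of the spectrum and can be measured again. However, each frequency lies in about $L$ nested bands. Unless the false-alarm probability is of order $1/L$, the suspicious bands cover most of the spectrum.

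Screening followed by remeasurement is taken from [11]. Lemma 1 adapts Pekarskii's inequality for rational functions [12] and the kernel technique behind it. The lower bounds use the truncated second-moment method and Assouad's reduction [13], [14]. The main new step is a stopping argument that decorrelates resonances of different bandwidths under arbitrary feedback.

*Notations:* We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. The symbol $\|\cdot\|$ denotes the Euclidean, $\ell^2$ or $L^2$ norm, and $*$ denotes convolution. The transform of a sequence $h$ is $H(z)=\sum_th_tz^t$, and likewise for other letters. The map $h\mapsto H(e^{i\omega})$ is an isometry from the real two-sided $\ell^2$ sequences onto the complex space $L^2([0,\pi],d\omega/\pi)$, regarded as a real Hilbert space. For $I\subset[0,\pi]$, $|I|$ is its length divided by $\pi$. Integrals over the unit circle use normalized arc length.

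## II. Preliminaries

Fix $\delta\in(0,1]$.

**Definition 1.** $\mathcal H_k$ is the set of real scalar sequences $h_t=CA^tB$, $t\ge0$, where $A\in\mathbb R^{k\times k}$ has spectral radius at most $1-\delta$. We put $h_t=0$ for $t<0$.

Equivalently, $H=p(z)/\prod_{i=1}^k(1-a_iz)$, with real numerator and denominator, $\deg p<k$ and $|a_i|\le1-\delta$. The sets $\mathcal H_k$ increase with $k$, and the difference of two elements of $\mathcal H_n$ lies in $\mathcal H_{2n}$. Every $h\in\mathcal H_{2n}$ satisfies
$$|h_t|\le D\rho^t\max_{s<2n}|h_s|,\qquad D=(8/\delta)^{2n},\quad\rho=1-\delta/2.\tag{1}$$
Indeed, the coefficients of $p$ are at most $2^{2n}\max_{s<2n}|h_s|$ in modulus. On $|z|=1/\rho\le2$ the denominator has modulus at least $(\delta/2)^{2n}$, and Cauchy's estimate gives (1).

We use three standard facts [15], [16].

**(F1) Maximal inequality.** For integrable $\phi\ge0$ on the circle, let $\phi^*(\omega)$ be the supremum of its averages over arcs centered at $e^{i\omega}$. The set $\{\phi^*>s\}$ has measure $\lesssim s^{-1}\int\phi$. If $w\ge0$ is a nonincreasing function of the distance from $e^{i\omega}$, then $\int w\phi\le\phi^*(\omega)\int w$.

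**(F2) Hardy–Littlewood–Sobolev inequality.** For $\phi\ge0$ on the circle,
$$\iint\phi(z)\phi(z')|z-z'|^{-1/2}\,dz\,dz'\lesssim\Big(\int\phi^{4/3}\Big)^{3/2}.$$

**(F3) Gaussian concentration.** Let $\xi\in\mathbb R^{2d}$ be centered Gaussian with covariance at most the identity. For $\theta\ge3$ and $s\ge0$,
$$\mathbb P(\|\xi\|>\theta\sqrt d+s)\le e^{-\theta^2d/8-s^2/2}.$$
In particular, $\mathbb E(\|\xi\|-\theta\sqrt d)_+^p\lesssim e^{-\theta^2d/8}$ for $p=2,4$.

## III. Problem Formulation

Consider the plant
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+\sigma v_t,\tag{2}$$
where $x_t\in\mathbb R^n$, $u_t,y_t\in\mathbb R$, and the $v_t$ are independent standard Gaussians. The plant is *admissible* if $A$ has spectral radius at most $1-\delta$. Otherwise $A,B,C,x_0$ are unknown and unrestricted, while $n,\delta,\sigma$ are known. With $g_t=CA^tB$,
$$y_t=CA^tx_0+(g*u)_{t-1}+\sigma v_t.$$

Canonical-form parameters cannot be estimated uniformly near pole–zero cancellations. We therefore measure a model $\hat g$ by its $H_2$ error $\|\hat g-g\|$, which also controls state estimation. Let $(\hat A,\hat B,\hat C)$ realize $\hat g$, and run the observer $\hat x_{t+1}=\hat A\hat x_t+\hat Bu_t$ from $\hat x_0=0$. For every input and every observability coordinate $j\ge0$, Cauchy–Schwarz gives
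$$|CA^jx_t-\hat C\hat A^j\hat x_t|\le|CA^{t+j}x_0|+\|\hat g-g\|\,\|u\|.\tag{3}$$
For $j=0$ and $x_0=0$, the supremum of the left side over $t$ and $\|u\|\le1$ equals $\|\hat g-g\|$.

**Definition 2.** A *design* consists of an input policy and an estimator. It is *online* if $u_t$ is a measurable function of $y_0,\dots,y_t$ and an independent random seed. It is *offline* if the input depends on the seed alone. The estimator $\hat g\in\ell^2$ may use the seed and the whole infinite record. The design has *budget* $E$ if $\mathbb E\|u\|^2\le E$ for every admissible plant.

The objective is to determine
$$R_{\rm off}(E),\ R_{\rm on}(E)=\inf_{\text{designs}}\ \sup_{A,B,C,x_0}\mathbb E\|\hat g-g\|^2,$$
where the infimum is over offline or online designs of budget $E$, respectively, and the supremum is over admissible plants.

## IV. The Excitation and Observer Design

We describe the design for $\sigma=1$, using at most four pulses, each of energy at most one. In general, multiply the input by $\sqrt E/2$ and divide the output by $\sigma$. Since $\mathcal H_n$ is invariant under scaling, this multiplies the squared-error bounds by $4\sigma^2/E$.

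Set
$$L=\Big\lceil\log_2\Big(4+\frac1{n\delta}\Big)\Big\rceil,\qquad j_0=\lceil\log_2n\rceil,\qquad j_1=j_0+L,$$
$$j_2=j_1+j_0+c_0,\qquad N=\lceil c_1(n/\delta)^3\rceil.$$
Here $c_0,c_1$ are sufficiently large absolute integers. Note that $L\ge3$ and $1/\delta\le2^{j_1}\le20n/\delta$.

### A. The Pilot Estimate

During $0\le t<4n$, apply only a unit impulse at $t=2n-1$. Let $(\hat h,\hat g^0)$ minimize
$$\sum_{t<4n}(y_t-h_t-g'_{t-2n})^2\quad\text{over }(h,g')\in\mathcal H_n\times\mathcal H_n.$$
As in [3], the free response is estimated together with the plant. This step removes all dependence on the gain and on $x_0$.

### B. Frequency Blocks

A dyadic interval $I\subset[0,\pi]$ has generation $j$ if $|I|=2^{-j}$. Its Haar function is $|I|^{-1/2}(1_{I_-}-1_{I_+})$, where $I_\pm$ are its halves. The *blocks* are the following mutually orthogonal complex subspaces:

1. For each $I$ of generation $j_0$, the multiples of $1_I$.
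2. For each $I$ of generation $j$ with $j_0\le j<j_1$, the multiples of its Haar function.
3. For each $I$ of generation $j_1$ and each $0\le l<j_2-j_1$, the span of the $2^l$ Haar functions of generation $j_1+l$ supported in $I$.

Block $\lambda$ has interval $I_\lambda$, complex dimension $d_\lambda$ and orthogonal projection $\Pi_\lambda$. Its *depth* is the generation of $I_\lambda$ minus $j_0$, an integer in $[0,L]$. The sum $\Pi=\sum_\lambda\Pi_\lambda$ projects onto the functions constant on intervals of generation $j_2$. For $a\ge1/2$,
$$\sum_{\lambda\text{ of depth }i}e^{-ad_\lambda}\lesssim n2^ie^{-a},\qquad |I_\lambda|\le\frac{2^{-i}}n\ \text{ at depth }i.\tag{4}$$

For $Z$ in the range of $\Pi$, let $\operatorname{Fit}(Z)$ minimize $\|Z-\Pi G'\|$ over $g'\in\mathcal H_n$. Both least-squares problems have minimizers, which we select measurably. Indeed, $\mathcal H_n$ meets closed balls in compact sets, and the objectives are coercive by (1) and Lemma 1 below.

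### C. The Probe

Let $\Omega$ be a nonempty union of intervals of generation $j_1$. Let $u^\Omega$ be the real sequence whose transform on $[0,\pi]$ is $|\Omega|^{-1/2}1_\Omega$. It has unit energy, and it is the unit impulse when $\Omega=[0,\pi]$.

A *probe of $\Omega$ with model $g'\in\mathcal H_n$* occupies the local times $-3N\le t\le2N+1$. It applies $u_t^\Omega$ for $|t|\le N$ and zero otherwise. For $|t|\le2N$, subtract from $y_{t+1}$ the free response predicted by $\hat h$ and the response of $g'$ to all inputs applied so far. If $Y$ is the transform of this finite residual sequence, the probe returns
$$Z=\Pi\big(1_\Omega G'+|\Omega|^{1/2}Y\big).\tag{5}$$

### D. The Two Layers of Excitation

Let $\theta=\sqrt{32\ln L}$, and call a block *deep* if its depth exceeds $3\log_2L$.

**Algorithm 1.**

1. Compute the pilot estimate $(\hat h,\hat g^0)$.
2. *First layer.* Probe $[0,\pi]$ twice with model $\hat g^0$, obtaining $Z_1$ and $Z_2$. Set $\hat g^1=\operatorname{Fit}(Z_1)$.
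3. *Flag* each deep block with $\|\Pi_\lambda(Z_2-\hat G^1)\|>2\theta\sqrt{d_\lambda}$. Let $\Omega$ be the union of the flagged intervals.
4. If $|\Omega|>1/L$, return $\hat g=\hat g^1$ and stop.
5. *Second layer.* If $\Omega\ne\emptyset$, probe $\Omega$ with model $\hat g^1$, obtaining $Z_3$.
6. Let $Z_*$ agree with $Z_3$ on the flagged blocks and with $Z_2$ on the others. Return $\hat g=\operatorname{Fit}(Z_*)$.

The excitation then ends, and $\hat g$ defines the observer in (3). The estimate $\hat g^1$ uses only inputs fixed in advance.

## V. Error Analysis

### A. Achievable Accuracy

The first lemma shows that a rational function of order $2n$ behaves like a vector with $O(n)$ nonzero coefficients, however its poles cluster.

**Lemma 1.** Every $h\in\mathcal H_{2n}$ satisfies
$$\sum_\lambda\sqrt{d_\lambda}\,\|\Pi_\lambda H\|\lesssim\sqrt n\,\|h\|,\qquad\|\Pi H\|^2\ge\tfrac12\|h\|^2,\qquad\|H\|_\infty\le\sqrt{4n/\delta}\,\|h\|.$$

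*Proof.* Write $H=p/\prod_{i=1}^{2n}(1-\bar a_iz)$, and put
$$\Theta(z)=\prod_i\frac{z-a_i}{1-\bar a_iz},\qquad K(z,\zeta)=\frac{1-\Theta(z)\overline{\Theta(\zeta)}}{1-z\bar\zeta}.$$
On the circle, $\bar H\Theta$ agrees with a function analytic on the closed disc and vanishing at $0$. Hence $H$ is orthogonal to $\Theta$ times any bounded analytic function. We may therefore insert the numerators of $K$ into Cauchy's formula:
$$H(z)=\int H(\zeta)K(z,\zeta)\,d\zeta,\qquad\frac{H(z)-H(z')}{z-z'}=\int H(\zeta)\,\bar\zeta\,K(z,\zeta)K(z',\zeta)\,d\zeta.\tag{6}$$
Both identities extend to the circle by continuity.

On the circle, $k=|K|$ is symmetric and $k(z,\zeta)\le2/|z-\zeta|$. For $|z|<1$ we have $\int|K(z,\zeta)|^2d\zeta=(1-|\Theta(z)|^2)/(1-|z|^2)$. Letting $|z|\to1$ gives
$$\int k(z,\zeta)^2d\zeta=b(z):=\sum_i\frac{1-|a_i|^2}{|z-a_i|^2}.$$
Thus $\int b=2n$ and $b\le4n/\delta$. The third claim follows from (6) and Cauchy–Schwarz. Since $|z-a_i|\ge\delta$, we also have
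$$b(z)\asymp b(\zeta)\quad\text{when }|z-\zeta|\le\pi\delta.\tag{7}$$

*Blocks of type 1.* There are fewer than $2n$ of them, so they contribute at most $\sqrt{2n}\|h\|$.

*Blocks of type 2.* The Haar coefficient on $I$ has modulus at most
$$2|I|^{-3/2}\iint_{I_-\times I_+}|H(e^{i\omega})-H(e^{i\omega'})|\,\frac{d\omega\,d\omega'}{\pi^2}.$$
The rectangles $I_-\times I_+$ are disjoint. By (6) and (F2), the sum of these coefficients is at most a constant times
$$\iint\frac{|H(z)-H(z')|}{|z-z'|^{3/2}}\,dz\,dz'\lesssim\int|H(\zeta)|\Big(\int k(z,\zeta)^{4/3}dz\Big)^{3/2}d\zeta.$$
Use Hölder's inequality where $|z-\zeta|\le1/b(\zeta)$, and $k\le2/|z-\zeta|$ elsewhere. This gives $\int k^{4/3}dz\lesssim b(\zeta)^{1/3}$. The contribution is therefore $\lesssim\int|H|\sqrt b\lesssim\sqrt n\|h\|$.

*Blocks of type 3.* Put $\ell=2^{-j_1}\le\delta$ and $w=b+1/\ell$. By (6) and Cauchy–Schwarz,
$$|H'(z)|^2\le b(z)\int|H(\zeta)|^2k(z,\zeta)^2d\zeta.$$
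Moreover, $\int k(z,\zeta)^2w(z)^{-1}dz\lesssim1$ for every $\zeta$. To see this, use (7) where $|z-\zeta|\le\ell$, and use $w^{-1}\le\ell$ and $k\le2/|z-\zeta|$ elsewhere. Hence
$$\int\frac{|H'|^2}{bw}\lesssim\|h\|^2.\tag{8}$$
For $I$ of generation $j_1$, let
$$b_I=\int_Ib,\qquad\alpha_I^2=\int_I|H|^2,\qquad\gamma_I^2=\int_I\frac{|H'|^2}{bw}.$$
By (7), $b\asymp b_I/\ell$ on $I$. Poincaré's inequality on the subintervals of generation $j_1+l$ then gives
$$\|\Pi_{I,l}H\|\lesssim\min\Big\{\alpha_I,\ 2^{-l}\sqrt{b_I(1+b_I)}\,\gamma_I\Big\}.$$
Using the first bound when $2^l<b_I$ and the second otherwise, we obtain
$$\sum_l2^{l/2}\|\Pi_{I,l}H\|\lesssim\sqrt{b_I}\,(\alpha_I+\gamma_I).$$
Cauchy–Schwarz, (8) and $\sum_Ib_I\lesssim n$ complete the proof of the first claim.

Finally, $w\lesssim n2^{j_1}$. Poincaré's inequality and (8) give $\|H-\Pi H\|\lesssim2^{-j_2}\|H'\|\lesssim2^{-c_0}\|h\|$. The second claim follows for large $c_0$. ∎

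Let $\Xi=\|(v_0,\dots,v_{4n-1})\|$, so that $\mathbb E\Xi^4\lesssim n^2$.

**Lemma 2.** Each probe in Algorithm 1 returns
$$Z=\Pi(1_\Omega G)+|\Omega|^{1/2}(\xi+\beta).$$
Conditionally on the data preceding the probe, $\xi$ is centered Gaussian with covariance at most the identity, and $\beta$ is deterministic. In the first layer $\|\beta\|\le\Xi$. In the second layer $\|\beta\|\le\Xi+\|g-\hat g^1\|$.

*Proof.* Put $\tilde h_t=CA^tx_0-\hat h_t$ and $f^0=g-\hat g^0$. Optimality of the pilot gives $|\tilde h_t+f^0_{t-2n}|\le2\Xi$ for $t<4n$. Applying (1), first to $\tilde h$ and then to $f^0$, yields
$$|\tilde h_t|+|f_t^0|\le6D^2\rho^t\,\Xi.\tag{9}$$

Let $f=g-g'$. The residual sequence of the probe is the sum of $f*u^\Omega$, the noise in its window, and a remainder. The projected transforms of the last two terms are $\xi$ and $\beta$. The remainder has four sources:

- the free-response error;
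- the response of $f$ to at most three earlier pulses;
- the response of $f$ to the applied pulse after local time $2N$;
- the truncation of $u^\Omega$.

By Young's inequality, the first three have total norm at most $\sum_{t\ge N}(|\tilde h_t|+4|f_t|)$. For large $c_1$, the quantity $D^2\rho^N/\delta$ is below any prescribed absolute constant. By (9) and (1), this sum is then at most $\Xi$ when $f=f^0$, and at most $\Xi+\|f\|/2$ in general.

The fourth source vanishes for an impulse. Otherwise, integration over the intervals of $\Omega$ gives $|u_t^\Omega|\le2^{j_1}/|t|$ for $t\ne0$. By Lemma 1, its norm is at most
$$\sqrt{4n/\delta}\,\|f\|\cdot2^{j_1}\sqrt{2/N}\le\|f\|/2.\qquad∎$$

For $a\ge0$, define $X_a(e)^2=\sum_\lambda(\|\Pi_\lambda e\|-a\sqrt{d_\lambda})_+^2$.

**Lemma 3.** If $g\in\mathcal H_n$ and $Z=\Pi G+e+e'$, then
$$\|\operatorname{Fit}(Z)-g\|\lesssim a\sqrt n+X_a(e)+\|e'\|.$$

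*Proof.* Let $h=\operatorname{Fit}(Z)-g\in\mathcal H_{2n}$. Optimality and Cauchy–Schwarz give
$$\tfrac12\|\Pi H\|^2\le\langle\Pi H,e+e'\rangle\le a\sum_\lambda\sqrt{d_\lambda}\|\Pi_\lambda H\|+\|h\|\big(X_a(e)+\|e'\|\big).$$
Now apply Lemma 1. ∎

**Theorem 1.** Algorithm 1, scaled to budget $E$, uses $O((n/\delta)^3)$ samples and always satisfies $\|u\|^2\le E$. For every admissible plant (2) and every initial state,
$$\mathbb E\|\hat g^1-g\|^2\lesssim\frac{\sigma^2nL}E,\qquad\mathbb E\|\hat g-g\|^2\lesssim\frac{\sigma^2n\log L}E.$$

*Proof.* The duration and energy bounds hold by construction. Work in the normalization of Section IV, and write $\xi_i,\beta_i$ for the terms of Lemma 2 in $Z_i$.

*First layer.* Take $a=4\sqrt L$. Minkowski's inequality, (F3) and (4) give
$$\big(\mathbb EX_a(\xi_1)^4\big)^{1/2}\lesssim\sum_\lambda e^{-Ld_\lambda}\lesssim n2^Le^{-L}\le n.$$
By Lemma 3, the quantity $\Delta=\|\hat g^1-g\|+\Xi$ satisfies
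$$\mathbb E\Delta^4\lesssim(nL)^2.\tag{10}$$
This proves the first bound.

*Size of the flagged set.* Write $Z_2-\Pi\hat G^1=W+\xi_2$, where $W=\Pi(G-\hat G^1)+\beta_2$. Then $\|W\|\le\Delta$, and $W$ and $\Delta$ are determined before the second probe. Call a block *strong* if $\|\Pi_\lambda W\|>\theta\sqrt{d_\lambda}$. There are at most $\Delta^2$ strong blocks.

A flagged block is deep. It is either strong or satisfies $\|\Pi_\lambda\xi_2\|>\theta\sqrt{d_\lambda}$. By (F3) and (4), the expectation of $|\Omega|$, conditional on the data preceding the second probe, is
$$\lesssim\frac{\Delta^2}{nL^3}+(L+1)e^{-\theta^2/8}\lesssim\frac{1+\Delta^2/n}{L^3}.$$
By Markov's inequality and (10), the event $|\Omega|>1/L$ contributes $\lesssim L^{-2}\,\mathbb E[\Delta^2(1+\Delta^2/n)]\lesssim n$ to the mean-square error.

*Second layer.* On the event $|\Omega|\le1/L$, we have $\Pi_\lambda(1_\Omega G)=\Pi_\lambda G$ for every flagged block. Thus $Z_*=\Pi G+e+e'$. The components of $e$ are $|\Omega|^{1/2}\Pi_\lambda\xi_3$ on flagged blocks and $\Pi_\lambda\xi_2$ on the others. Also $\|e'\|\le\Xi+\Delta/\sqrt L$, whose mean square is $\lesssim n$.

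We bound the expectation of $X_{3\theta}(e)^2$ on this event by splitting the blocks into four groups and using (F3) and (4).

- A flagged block contributes at most $(\|\Pi_\lambda\xi_3\|-3\theta\sqrt{Ld_\lambda})_+^2$. The expected total is $\lesssim n2^Le^{-9\theta^2L/8}\le n$.
- Blocks that are not deep contribute $\lesssim nL^3e^{-9\theta^2/8}\le n$.
- Unflagged deep blocks that are strong contribute $\lesssim e^{-9\theta^2/8}\,\mathbb E\Delta^2\lesssim n$, because the strong blocks are determined before $\xi_2$.
- Every remaining block has $\|\Pi_\lambda\xi_2\|\le2\theta\sqrt{d_\lambda}+\theta\sqrt{d_\lambda}$ and contributes zero.

Lemma 3 with $a=3\theta$ gives $\mathbb E\|\hat g-g\|^2\lesssim n\theta^2\lesssim n\log L$. ∎

### B. Optimality

For the lower bounds take $x_0=0$ and, by scaling, $\sigma=1$. For $\mu>0$, $0<r<1$ and a frequency $\omega$, consider the filter
$$\chi_{t+1}=re^{i\omega}\chi_t+\mu u_t,\qquad\chi_0=0,\qquad s_t=\sqrt{1-r^2}\,\chi_t.\tag{11}$$
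Then $\operatorname{Re}s_t$ is the output of the second-order *resonance*
$$g_t^{r,\omega}=\mu\sqrt{1-r^2}\,r^t\cos\omega t.$$
Let $\Phi=(|U|^2)^*$ be the maximal function of the spectrum of the entire input. Since $|U|$ is even, $\|s\|^2/\mu^2$ is a Poisson average of $|U|^2$ centered at $\omega$. Thus (F1) gives
$$\|s\|^2\le\mu^2\Phi(\omega)\quad\text{for every }r.\tag{12}$$

Let $J\subset[\pi/4,3\pi/4]$ be an interval of length at least $1-r$. If $\omega\in J$ and $1-r\le1/4$, then
$$\|1_JG^{r,\omega}\|\ge\mu/15.\tag{13}$$
Indeed,
$$G^{r,\omega}(e^{i\phi})=\frac{\mu\sqrt{1-r^2}}2\Big(\frac1{1-re^{i(\phi-\omega)}}+\frac1{1-re^{i(\phi+\omega)}}\Big).$$
For $\phi\in J$ within $1-r$ of $\omega$, the first fraction in parentheses has modulus at least $1/(2(1-r))$ and the second at most $1$. Integration gives a squared norm of at least $\mu^2/(64\pi)$.

The next lemma shows that a random resonance is hard to detect.

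**Lemma 4.** Fix a stable plant $g^\circ$, a policy whose input has finite energy almost surely under $g^\circ$, an interval $J\subset[\pi/4,3\pi/4]$, and $\kappa>0$. Let $\mathbb P_0$ be the law of the seed and the record under $g^\circ$. Let $\mathbb P_1$ be their law under $g^\circ+g^{r,\omega}$, with $\omega$ uniform on $J$. Put
$$p=\frac1{|J|}\int_J\mathbb P_0\big(\mu^2\Phi(\omega)>\kappa\big)\frac{d\omega}\pi.$$
For an absolute constant $c$, the total variation distance satisfies the following bounds.

(a) If the policy is online and $r=\tanh j$, with $j$ uniform on $M$ consecutive positive integers and independent of $\omega$, then
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le p+c\,e^{\kappa/2}M^{-1/2}.$$

(b) If the policy is offline and $r=1-\delta\ge3/4$, then
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le p+c\,e^{\kappa/2}(\delta/|J|)^{1/4}.$$

*Proof.* It suffices to treat each finite horizon $T$. Subtract the known response of $g^\circ$ from the output. Add a second observation channel, unused by the policy, which carries $\operatorname{Im}s_t$ in independent standard Gaussian noise, and only noise under $\mathbb P_0$. This cannot decrease total variation. Combine the two channels into a complex observation $\nu_t$.

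For any predictable complex sequence $s$, define
$$\Lambda(s)=\exp\sum_{t\le T}\Big(\operatorname{Re}(\bar s_t\nu_t)-\tfrac12|s_t|^2\Big).$$
For the sequence (11), this is the likelihood ratio against $\mathbb P_0$. Successive conditioning gives $\mathbb E_0\Lambda(s)=1$ for every predictable $s$. Also,
$$\Lambda(s)\Lambda(s')=\Lambda(s+s')\,e^Q,\qquad Q=\operatorname{Re}\sum_{t\le T}s_t\bar s'_t.$$
Therefore, if $Q\le\kappa\gamma$ almost surely for a number $\gamma\in[0,1]$,
$$\operatorname{Cov}_0\big(\Lambda(s),\Lambda(s')\big)\le e^{\kappa\gamma}-1\le\gamma e^\kappa.\tag{14}$$

*(a)* Fix $\omega$. Let $\chi^j,s^j$ be given by (11) with $r_j=\tanh j$, and put $Q_{jk}(t)=\operatorname{Re}\sum_{t'\le t}s^j_{t'}\bar s^k_{t'}$. The input cancels from the difference of two filters:
$$\chi^j_{t+1}-\chi^k_{t+1}=e^{i\omega}(r_j\chi^j_t-r_k\chi^k_t).$$
Since $1-r_jr_k=\cosh(j-k)\sqrt{(1-r_j^2)(1-r_k^2)}$, expanding the squared modulus and telescoping gives
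$$|\chi^j_{t+1}-\chi^k_{t+1}|^2=2\cosh(j-k)\,Q_{jk}(t)-Q_{jj}(t)-Q_{kk}(t).\tag{15}$$

Let $\tau$ be the first $t$ with $\max_jQ_{jj}(t)>\kappa$, and let $t<\tau$. For $|j-k|=1$, Cauchy–Schwarz bounds (15) by $2(\cosh1-1)\kappa\le2\kappa$. Chaining through the intermediate filters bounds it by $2\kappa(j-k)^2$ for all $j,k$. Substituting this back into (15), and using Cauchy–Schwarz once more, gives
$$Q_{jk}(t)\le\kappa\min\Big\{1,\frac{1+(j-k)^2}{\cosh(j-k)}\Big\}\qquad(t<\tau).\tag{16}$$
This holds for every input, and the right side is summable in $j-k$.

The stopped sequences $s^j_t1_{\{t<\tau\}}$ are predictable, because $s^j_t$ depends only on inputs before time $t$. Let $\tilde\Lambda$ be the average of their likelihood ratios over $j$, and let $\bar\Lambda$ be the average without stopping. By (14) and (16), $\tilde\Lambda$ has mean one and variance $\lesssim e^\kappa/M$. Since $\bar\Lambda=\tilde\Lambda$ on $\{\tau>T\}$, the total variation for this $\omega$ is
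$$\mathbb E_0(1-\bar\Lambda)_+\le\mathbb P_0(\tau\le T)+c\,e^{\kappa/2}M^{-1/2}.$$
By (12), $\tau\le T$ implies $\mu^2\Phi(\omega)>\kappa$. Averaging over $\omega$ proves (a).

*(b)* Condition on the seed, so that $u$ is deterministic. The sequences $s^\omega$ from (11) are then deterministic and square-summable, so we may take $T=\infty$ in $\Lambda$ and (14). Call $\omega$ *good* if $\mu^2\Phi(\omega)\le\kappa$.

At $e^{-i\phi}$, the transform of $s^\omega$ has modulus $\lesssim\mu\sqrt\delta\,|U|/(\delta+|\phi-\omega|)$, with distance measured on the circle. If $\phi$ is closer to $\omega$ than to $\omega'$, then
$$\frac\delta{(\delta+|\phi-\omega|)(\delta+|\phi-\omega'|)}\lesssim\frac\delta{|\omega-\omega'|^{1/2}(\delta+|\phi-\omega|)^{3/2}}.$$
The symmetric bound holds for the other $\phi$. For good $\omega,\omega'$, (F1) and (12) therefore give
$$|\langle s^\omega,s^{\omega'}\rangle|\le\kappa\min\big\{1,\ c'(\delta/|\omega-\omega'|)^{1/2}\big\}$$
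with an absolute constant $c'$.

Let $\bar\Lambda$ be the average of $\Lambda(s^\omega)$ over $J$. Let $\tilde\Lambda$ be the same average with $s^\omega$ replaced by zero whenever $\omega$ is not good. By (14), $\tilde\Lambda$ has mean one and variance $\lesssim e^\kappa(\delta/|J|)^{1/2}$. Moreover, $\tilde\Lambda-\bar\Lambda$ is at most the fraction of $J$ that is not good. Bounding $\mathbb E_0(1-\bar\Lambda)_+$ accordingly and averaging over the seed proves (b). ∎

The main result follows.

**Theorem 2.** For the plant class (2), for all $n\ge2$, $0<\delta\le1$ and $\sigma,E>0$,
$$R_{\rm off}(E)\asymp\frac{\sigma^2nL}E,\qquad R_{\rm on}(E)\asymp\frac{\sigma^2n\log L}E,\qquad L=\Big\lceil\log_2\Big(4+\frac1{n\delta}\Big)\Big\rceil.$$

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, let $L_0$ be a large absolute constant.

*Case $L\le L_0$.* Choose $g_0,\dots,g_{n-1}$ independently and uniformly from $\{0,E^{-1/2}\}$, and set the other coefficients to zero. This plant is admissible. Given the other coefficients, the two values of one coefficient produce laws with Kullback–Leibler divergence at most $1/2$, for any policy of budget $E$. By Pinsker's inequality their total variation is at most $1/2$. Each coefficient thus has error at least $E^{-1/2}/2$ with probability at least $1/4$. The risk is at least $n/(16E)$, which proves both bounds in this case.

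*Case $L>L_0$.* Now $n\delta$ is small and $\ln(1/(n\delta))\asymp L$. Divide $[\pi/4,3\pi/4]$ into $n'=\lfloor n/2\rfloor$ equal bands $J_i$, each of length at least $\pi/n$. Independently for each band, leave it empty with probability $1/2$. Otherwise place in it a resonance whose frequency is uniform on $J_i$. Choose its radius, and the level $\kappa$, as follows.

- For an offline design, take $r=1-\delta$ and $\kappa=\frac14\ln(1/(n\delta))\asymp L$.
- For an online design, take $r=\tanh j$, with $j$ uniform among the integers satisfying $\delta\le1-\tanh j\le1/(2n)$. Since $1-\tanh j=2/(e^{2j}+1)$, these are $M\asymp L$ consecutive positive integers. Take $\kappa=\frac12\ln M\asymp\log L$.

The sum $g$ of the resonances lies in $\mathcal H_n$.

Fix $i$, condition on the other bands, and let $g^\circ$ be the sum of their resonances. Apply Lemma 4 with $J=J_i$. For large $L_0$, its second term is at most $1/4$. Let $p_i$ be the expectation of its first term over the other bands. Band $i$ is empty with probability $1/2$, so
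$$p_i\le\frac2{|J_i|}\,\mathbb E\big|\{\omega\in J_i:\mu^2\Phi(\omega)>\kappa\}\big|,$$
where $\mathbb E$ refers to the full prior. Summing over $i$ and using (F1) and the budget gives $\frac1{n'}\sum_ip_i\lesssim\mu^2E/\kappa$. Choose $\mu^2=c_2\kappa/E$, with $c_2$ a small absolute constant, so that this average is at most $1/4$. The total variation, averaged over $i$ and the other bands, is then at most $1/2$.

Consider the test that declares band $i$ occupied when $\|1_{J_i}(\hat G-G^\circ)\|>\mu/30$. Its error probability, averaged in the same way, is at least $1/4$. By (13), an error implies $\|1_{J_i}(\hat G-G)\|\ge\mu/30$. The bands are disjoint, so
$$\mathbb E\|\hat g-g\|^2\ge\frac{n'}4\cdot\frac{\mu^2}{900}\gtrsim\frac{n\kappa}E.$$
The two choices of $\kappa$ give the two lower bounds. ∎

## VI. Consequences for Initial Excitation

By Theorem 2, the least budget that guarantees mean-square error $\varepsilon^2$ is of order $\sigma^2nL/\varepsilon^2$ offline and $\sigma^2n(\log L)/\varepsilon^2$ online. For fixed $n$, the ratio is unbounded as $\delta\to0$. The same theorems give the minimax rates for $T$ samples at unit average input power: set $E=T$, provided that $T$ exceeds a sufficiently large constant times $(n/\delta)^3$.

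Without noise, the rank test of [3] certifies that excitation may stop, and it needs no stability margin. With noise, no such certificate exists.

**Corollary 1.** Let $n\ge2$. Suppose that an online policy spends finite energy almost surely on some stable plant $g^\circ$ of order at most $n-2$, started at rest. The zero plant is allowed. Then, for every estimator and every $\varepsilon>0$,
$$\inf_g\mathbb P_g(\|\hat g-g\|\le\varepsilon)\le\tfrac12,$$
where the infimum is over all stable plants of order at most $n$.

*Proof.* Scale to $\sigma=1$. Apply Lemma 4(a) with $J=[\pi/4,3\pi/4]$, $\mu=31\varepsilon$, $j\in\{1,\dots,M\}$ and $\kappa=\frac12\ln M$. By (F1), $\Phi$ is finite almost everywhere, almost surely under $\mathbb P_0$. Hence $p\to0$ and $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\to0$ as $M\to\infty$. By (13), every alternative is more than $2\varepsilon$ away from $g^\circ$. The success probability under $g^\circ$ and the average success probability under the alternatives therefore sum to at most $1+\operatorname{TV}(\mathbb P_0,\mathbb P_1)$. ∎

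**Corollary 2.** For plants with $m$ inputs, $q$ outputs and white Gaussian measurement noise of covariance $\sigma^2I_q$, Theorem 2 holds for the squared $H_2$ error with constants depending only on $m$ and $q$.

*Proof.* Each entry of the impulse response belongs to $\mathcal H_n$. Run the scalar design for the $mq$ entries in succession, each with budget $E/(mq)$. This is allowed because Theorem 1 holds for every initial state. For the lower bounds, use plants with one nonzero entry, and regard the other outputs as part of the seed. ∎

## VII. Conclusion

For stable plants with a known margin and white Gaussian measurement noise, we determined the energy cost of initial excitation up to absolute constants. Its dependence on the margin is logarithmic for inputs chosen in advance and doubly logarithmic for inputs chosen online. One feedback decision achieves the whole gain in order, and without a margin no finite effort gives a uniform guarantee.

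The constants and the duration have not been optimized, and the fits are batch nonconvex problems. It remains open whether a tractable recursive observer attains the same rates, how the cost depends on the numbers of inputs and outputs, and how it changes under process noise.
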